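\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,enumitem,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{alg}[dfn]{Algorithm}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Cls}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Error Bounds and Multiplier Methods for Nonmonotone Variational Problems with Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\textbf{Abstract.}
We study primal-dual error bounds for variational inequalities in Hilbert spaces without assuming monotonicity or second-order sufficiency. Suppose that the data are random and that the operator is strongly monotone up to a term of rank $n$. We prove that a global Lipschitz error bound with constant $\kappa$ holds for all data in a given ball, apart from a set of probability $O((\log\kappa)^{-1/(n+3)})$. The estimate is uniform over all Hilbert spaces and all closed convex feasible sets of bounded size. For box constraints and smooth operators, the probability is $O(\kappa^{-a})$, again independently of the dimension. Examples show that logarithmic decay is unavoidable in general and that neither additional hypothesis can be dropped from the polynomial estimate. Local versions cover nonlinear constraints. As a consequence, a localized augmented Lagrangian method is well-defined and linearly convergent with high probability, with a penalty parameter and a rate that do not depend on the discretization.
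\par\medskip
\textbf{Keywords.} Variational inequality, error bound, augmented Lagrangian method, mesh independence, smoothed analysis, Sard's theorem, Nash equilibrium problem.
\par\medskip
\textbf{AMS subject classifications.} 49J40, 49K40, 65K15, 90C31.
\par}

\section{Introduction}

Let $X,H,Z$ be separable real Hilbert spaces and $K\subseteq H$ a nonempty closed convex set. We consider the variational inequality (VI) with operator $F(\cdot,z):X\to X$ and constraint $g(x)\in K$, where $z\in Z$ is a datum such as a target state or an observation. Its KKT system is
\begin{equation}\label{Eq:KKT}
 \Lag(x,\lambda,z):=F(x,z)+g'(x)^*\lambda=0,\qquad \lambda\in\Nor_K(g(x)).
\end{equation}
We write $v=(x,\lambda)$ and denote the solution set by $S(z)$. Our subject is the error bound
\begin{equation}\label{Eq:EB}
 \dist(v,S(z))\le\kappa\,\sigma(v,z),\qquad
 \sigma(v,z):=\|\Lag(v,z)\|+\|g(x)-P_K(g(x)+\lambda)\|.
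\end{equation}

Kanzow and Steck \cite{KS} showed that a local bound of this kind at an isolated KKT point determines the rate of the augmented Lagrangian method (ALM) and keeps its penalty parameter bounded. They derive the bound from a second-order sufficient condition (SOSC) and a strict Robinson condition. In their experiments, the iteration numbers hardly change under mesh refinement, even for a nonconvex problem whose SOSC has to be assumed. A theoretical explanation requires a constant $\kappa$ that does not deteriorate with the discretization.

Such a constant is easy to obtain for strongly monotone problems. Beyond this case, the available results are of three kinds. First, error bounds and local convergence follow from second-order or noncriticality conditions at one solution of one problem \cite{BKS,FS,HS,IKS,MS}. For affine VIs over polyhedra no such condition is needed \cite{LT,Rob81}, but the constant depends on the combinatorial structure of the problem. Second, classical mesh-independence principles assume a nonsingular or strongly regular limit solution \cite{ABPR,HU}. Third, regularity is generic in smooth and semi-algebraic settings \cite{DIL,Smale,SR}, and there are transversality theorems for Lipschitz mappings \cite{Shannon}. These results give no uniform constants, and strong regularity need not be generic even for monotone problems \cite[Sect.~1]{DIL}. Smoothed analysis does quantify the conditioning of linear programs, with bounds that grow with the dimension \cite{DST}.

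The purpose of this paper is to prove that random data suffice for a dimension-free error bound. Our basic hypothesis is a G\aa rding-type inequality, which says that the lack of strong monotonicity is confined to $n$ directions influenced by $z$. It can be checked without knowing a solution. For $g=\mathrm{id}$ and bounded $K$ and $z$, Theorem~\ref{Thm:Global} shows that \eqref{Eq:EB} holds for \emph{all} $v$, except on a set of data of probability at most
\[
 \begin{array}{ll}
 C(\log\kappa)^{-1/(n+3)}&\text{for arbitrary convex $K$ and Lipschitz $F$,}\\[2pt]
 C\kappa^{-a}&\text{for box constraints and $F$ with Lipschitz derivative.}
 \end{array}
\]
The constants $C,a>0$ depend neither on $\dim X$ nor on the shape of $K$. Outside the same exceptional set, the ALM subproblems have solutions within distance $\kappa\sigma(v,z)$ of every $v$. Solvability is a separate issue in infinite dimensions, where even SOSC does not ensure the existence of perturbed local minimizers \cite{Wachsmuth}. We are not aware of earlier estimates with this uniformity for nonmonotone problems.

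The proof has two main ingredients. One is a quantitative Sard theorem which passes from approximate to exact solutions of Lipschitz equations. It builds on the multiscale technique of Dorronsoro \cite{Dorronsoro} and Jones \cite{Jones}; see also \cite{AS}. The other is a regularity theorem: solutions of strongly monotone box-constrained VIs have $1+s$ derivatives with respect to a parameter, where $s>0$ does not depend on the dimension.

Section~\ref{Sec:Prelim} fixes the setting, and Sections~\ref{Sec:Sard} and~\ref{Sec:Box} develop the two ingredients. The error bounds and the counterexamples are in Section~\ref{Sec:EB}. We treat the ALM in Section~\ref{Sec:ALM}, give applications in Section~\ref{Sec:Appl}, and conclude in Section~\ref{Sec:Final}.

\textbf{Notation:} Hilbert spaces are identified with their duals. The space $V:=X\times H$ and its products carry the sum norm. We write $P_K$ for the projection, $\Nor_K$ for the normal cone, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. The squared norm of $h\in H^s(\R)$ is $\int(1+\xi^2)^s|\hat h(\xi)|^2d\xi$, and likewise for Hilbert space valued functions. On intervals we use the quotient norm. Constants $C,c>0$ may change from line to line.

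\section{Preliminaries}\label{Sec:Prelim}

\subsection{The KKT System and Multiplier Steps}

Throughout, $F$ is continuous and $g$ is continuously differentiable. Put
\[
 \Phi(v,z):=(\Lag(v,z),-g(x)),\qquad T(v):=\{0\}\times\Nor_K^{-1}(\lambda).
\]
For $p=(\alpha,\beta)$, the inclusion $p\in\Phi(v,z)+T(v)$ means that $\Lag(v,z)=\alpha$ and $\lambda\in\Nor_K(g(x)+\beta)$. We need two observations from the proof of \cite[Thm.~3.1]{KS}. Since $y\mapsto y-P_K(y+\lambda)$ is nonexpansive,
\begin{equation}\label{Eq:Conv1}
 p\in\Phi(v,z)+T(v)\quad\Longrightarrow\quad\sigma(v,z)\le\|p\|.
\end{equation}
Conversely, given $v$, let $\beta:=P_K(g(x)+\lambda)-g(x)$, $\hat v:=(x,\lambda-\beta)$ and $p:=(\Lag(\hat v,z),\beta)$. Then
\begin{equation}\label{Eq:Conv2}
 p\in\Phi(\hat v,z)+T(\hat v),\quad \|\hat v-v\|\le\sigma(v,z),\quad
 \|p\|\le(1+\|g'(x)\|)\sigma(v,z).
\end{equation}

An exact ALM step from $v$ with penalty parameter $\rho$ is a pair $v'=(x',\lambda')$ with $\Lag(v',z)=0$ and
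\begin{equation}\label{Eq:Update}
 \lambda'=\rho\bigl[g(x')+\lambda/\rho-P_K(g(x')+\lambda/\rho)\bigr].
\end{equation}
Equivalently,
\begin{equation}\label{Eq:Step}
 \Theta_{\lambda,\rho}(v'):=\bigl(0,(\lambda-\lambda')/\rho\bigr)\in\Phi(v',z)+T(v').
\end{equation}
For $\rho=\infty$, this is the KKT system. The following property therefore includes \eqref{Eq:EB}.

\begin{dfn}
 A datum $z$ is \emph{$\kappa$-stable on} $U\subseteq V$ if, for all $v\in U$ and $\rho\in[\kappa,\infty]$, the inclusion \eqref{Eq:Step} has a solution with $\|v'-v\|\le\kappa\sigma(v,z)$.
\end{dfn}

\subsection{Random Data and the Problem Class}

We fix the law $\mu$ of an almost surely convergent (or finite) series $z_*+\sum_i\zeta_ie_i$ in $Z$. The vectors $e_i$ are linearly independent with dense span, and the $\zeta_i$ are independent real random variables with bounded densities. Every nondegenerate Gaussian measure has this form. Dependence on $\mu$ includes dependence on this representation.

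We identify $t\in\R^n$ with $\sum_{i\le n}t_ie_i\in E_n:=\operatorname{span}\{e_1,\dots,e_n\}$. Conditioning on $(\zeta_i)_{i>n}$ shows that every Borel set $N\subseteq Z$ satisfies
\begin{equation}\label{Eq:Slice}
 \mu(N)\le C(\mu,n)\sup_{u\in E_n^\perp}\bigl|\{y\in\R^n:u+y\in N\}\bigr|.
\end{equation}

\begin{dfn}
 Let $L\ge1$. The class $\Cls(n,L)$ consists of all problems with $H=X$, $g=\mathrm{id}$ and $F(x,z)=F_0(x)-Bz$ such that $F_0$ is $L$-Lipschitz, $B:Z\to X$ is linear with $\|B\|\le L$, the set $K$ lies in the ball of radius $L$ about zero, and
 \begin{equation}\label{Eq:Garding}
  (F_0(x)-F_0(y),x-y)+L\sum_{i=1}^n(Be_i,x-y)^2\ge L^{-1}\|x-y\|^2\quad\forall x,y\in X.
 \end{equation}
\end{dfn}

The space $X$ varies within the class, and the class grows with $L$. We call $K$ a \emph{box} if $X=L^2(\nu)$ for a $\sigma$-finite measure $\nu$ and $K=\{x:x_a\le x\le x_b\}$ with measurable extended-real-valued bounds. This includes boxes in $\R^m$ with weighted Euclidean norms. The usual source of \eqref{Eq:Garding} is the following variant of the Finsler--Debreu lemma.

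\begin{lem}\label{Lem:Finsler}
 Let $A:X\to X$ and $B:Z\to X$ be bounded linear operators. Suppose that $A$ is the sum of a coercive and a compact operator, and that $(Ad,d)>0$ for all nonzero $d\in(BZ)^\perp$. Then $F_0=A$ satisfies \eqref{Eq:Garding} for some $n$ and $L$.
\end{lem}
\begin{proof}
 Otherwise there are unit vectors $d_j$ with $(Ad_j,d_j)+j\sum_{i\le j}(Be_i,d_j)^2<1/j$. Pass to a subsequence with weak limit $d$. Then $(Be_i,d)=0$ for all $i$, and $(Ad,d)\le0$ by weak lower semicontinuity. Hence $d=0$. The compact part of $(Ad_j,d_j)$ thus tends to zero, which contradicts the coercivity of the other part.
\end{proof}

The positivity condition is void if $B$ has dense range. It also holds automatically in the tracking problems of Section~\ref{Sec:Appl}.

\section{Regular Values of Lipschitz Mappings}\label{Sec:Sard}

In this section, $D:=[-M,M)^n$ for a positive integer $M$, and $\Psi:\R^n\to\R^n$ is $\Lambda$-Lipschitz with $\Lambda\ge1$.

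\begin{dfn}
 A point $y\in\R^n$ is a \emph{$\kappa$-regular value} of $\Psi$ if the following holds for all $t\in D$ and $\delta\in(0,1]$ with $|\Psi(t)-y|\le\delta/\kappa$: every continuous mapping $\tilde\Psi:\bar B(t,\delta)\to\R^n$ with $\sup|\tilde\Psi-\Psi|\le\delta/\kappa$ attains the value $y$.
\end{dfn}

\begin{thm}\label{Thm:Sard}
 Let $\kappa\ge4$.
 \begin{enumerate}
  \item All points outside a Borel set $N(\Psi)$ of measure at most $C(\log\kappa)^{-1/(n+3)}$ are $\kappa$-regular values. Here $C=C(n,M,\Lambda)$.
  \item Let $s\in(0,1)$, and suppose that the derivative of $\theta\mapsto\Psi(t+\theta e_i)$ has $H^s(-1,1)$-norm at most $\Lambda$ for all $t\in\R^n$ and $i\le n$. Then one can achieve $|N(\Psi)|\le C\kappa^{-a}$ with $a=2s/(n+3+2s)$ and $C=C(n,M,\Lambda,s)$. Moreover, for $y\notin N(\Psi)$, distinct solutions of $\Psi(t)=y$ in $D$ are more than $1/\kappa$ apart.
 \end{enumerate}
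\end{thm}
\begin{proof}
 By a cube we mean a half-open dyadic cube $Q\subseteq D$ of side $\ell=\ell(Q)\le1$. Let $3Q$ be the closed concentric cube of side $3\ell$.

 \emph{Step 1: Affine approximation.} Put
 \[
  b(Q):=\ell^{-2}\min_{A\text{ affine}}\int_{3Q}|\Psi-A|^2 .
 \]
 Let $f:=\chi\cdot(\Psi-\Psi(0))$ with a smooth cutoff $\chi$ that equals one on $[-M-1,M+1]^n$. Split $f$ into its parts with frequencies $|\xi|\le1/\ell$ and $|\xi|>1/\ell$, and apply the Bramble--Hilbert lemma to the first part. The sets $3Q$ of a given size have bounded overlap, so
 \[
  \sum_{\ell(Q)=\ell}b(Q)\le C\int|\xi|^2\min\bigl\{(\ell|\xi|)^2,(\ell|\xi|)^{-2}\bigr\}|\hat f(\xi)|^2d\xi .
 \]
 Summation over dyadic $\ell$ gives Dorronsoro's estimate
 \begin{equation}\label{Eq:Dor1}
  \sum_Qb(Q)\le C\|\nabla f\|_{L^2}^2\le C.
 \end{equation}
 In case (b), a partition of unity bounds the $H^s(\R)$-norm of $\partial_if$ on every line parallel to $e_i$. By Fubini's theorem, $\int|\xi_i|^{2+2s}|\hat f|^2\le C$ for each $i$. The minimum above is at most $(\ell|\xi|)^{2s}$, and thus
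 \begin{equation}\label{Eq:Dor2}
  \sum_{\ell(Q)\le r}b(Q)\le Cr^{2s}\qquad(0<r\le1).
 \end{equation}

 \emph{Step 2: Three types of cubes.} Let $\eps\in(0,1]$. Call $Q$ \emph{rough} if no affine $A$ satisfies $\max_{3Q}|\Psi-A|<\eps\ell$. Call it \emph{flat} if there is such an $A$ whose linear part $A'$ has a singular value less than $4\eps$. All other cubes are \emph{good}.

 Let $Q$ be rough. The minimizer $A$ in $b(Q)$ is $C\Lambda$-Lipschitz, by scaling and equivalence of norms on the affine mappings. Since $|\Psi-A|\ge\eps\ell$ somewhere in $3Q$, we have $|\Psi-A|\ge\eps\ell/2$ on a subset of measure at least $c(\eps\ell)^n$. Hence
 \begin{equation}\label{Eq:Rough}
  |Q|\le C\eps^{-n-2}b(Q)\quad\text{for rough }Q.
 \end{equation}

 Define $Q^*:=\{y:\dist(y,\Psi(Q))\le\eps\ell\}$. This set has diameter at most $C\ell$. If $Q$ is flat, it also lies in a slab of width $C\eps\ell$. Moreover, $Q_1\subseteq Q_2$ implies $Q_1^*\subseteq Q_2^*$. Given a family $\mathcal G$ of cubes, let
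 \[
  N(\Psi):=\bigcup_{Q\text{ flat}}Q^*\cup\bigcup_{Q\in\mathcal G}Q^*.
 \]
 In each union it suffices to take the maximal cubes, which are disjoint. Therefore
 \begin{equation}\label{Eq:N}
  |N(\Psi)|\le C\eps+C\Bigl|\bigcup_{Q\in\mathcal G}Q\Bigr|.
 \end{equation}

 \emph{Step 3: Good cubes produce solutions.} Let $t,\delta,y,\tilde\Psi$ be as in the definition of a regular value. Suppose that $t$ lies in a good cube with
 \begin{equation}\label{Eq:Scale}
  \ell\le\delta\quad\text{and}\quad\delta/\kappa\le\eps\ell,
 \end{equation}
 and let $A$ be a corresponding affine mapping. For $t'\in\bar B(t,\ell)\subseteq3Q$, the triangle inequality gives $|\tilde\Psi(t')-y-A'(t'-t)|\le4\eps\ell$. Thus $t'\mapsto t'-(A')^{-1}(\tilde\Psi(t')-y)$ maps $\bar B(t,\ell)$ into itself, and $\tilde\Psi$ attains $y$ by Brouwer's theorem.

 Any cube containing $t$ and satisfying \eqref{Eq:Scale} has $y\in Q^*$. If $y\notin N(\Psi)$, such a cube is neither flat nor in $\mathcal G$. It remains to choose $\eps$ and $\mathcal G$ so that one of these cubes is not rough.

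 \emph{Step 4: Proof of (a).} Let $m:=\lfloor\log_4\kappa\rfloor$ and $\eps:=m^{-1/(n+3)}$. Let $\mathcal G$ consist of the cubes that are contained in at least $m$ rough cubes. By \eqref{Eq:Dor1} and \eqref{Eq:Rough}, their union has measure at most $C\eps^{-n-2}/m=C\eps$. Hence $|N(\Psi)|\le C\eps$ by \eqref{Eq:N}. The $m$ cubes containing $t$ with side in $(2^{-m}\delta,\delta]$ satisfy \eqref{Eq:Scale}, because $\eps\ge2^{-m}$. For $y\notin N(\Psi)$, the smallest of them is not in $\mathcal G$, so one of them is good.

 \emph{Step 5: Proof of (b).} Let $\eps:=(2/\kappa)^a$ and $r:=\eps^{(n+3)/(2s)}$, so that $\eps r=2/\kappa$. Let $\mathcal G$ consist of the rough cubes of side at most $r$. Then \eqref{Eq:Dor2}--\eqref{Eq:N} give $|N(\Psi)|\le C\eps$. The cube containing $t$ with side in $(r\delta/2,r\delta]$ satisfies \eqref{Eq:Scale}, and it is good if $y\notin N(\Psi)$.

 Finally, suppose that $\Psi(t)=\Psi(t')=y\notin N(\Psi)$ with $t\in D$ and $0<|t-t'|\le1/\kappa\le r/2$. The cube containing $t$ with $|t-t'|\le\ell<2|t-t'|$ is good. This gives the contradiction $|\Psi(t)-\Psi(t')|\ge4\eps|t-t'|-2\eps\ell>0$.
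\end{proof}

\begin{rem}\label{Rem:Borel}
 Suppose that $\Psi_u(t)$ is jointly continuous in $t$ and a parameter $u$. For each cube, being flat and not being rough are open conditions on $u$, and $\dist(y,\Psi_u(Q))$ is continuous in $(u,y)$. Hence $\{(u,y):y\in N(\Psi_u)\}$ is a Borel set.
\end{rem}

\section{Regularity of Box-Constrained Problems}\label{Sec:Box}

We now show that box constraints provide the smoothness needed in Theorem~\ref{Thm:Sard}(b). Truncation is known to be bounded on $H^{1+s}$ for $s<1/2$ \cite{BM}. For our purposes it is essential that the bound tends to one as $s\to0$.

\begin{lem}\label{Lem:Trunc}
 There is an absolute constant $C_0$ with the following property. Let $0\le s\le1/4$, and let $p:\R\to\R$ be absolutely continuous and equal to a constant $p_\infty$ outside a bounded interval, with $p'\in H^s(\R)$. Then, for every nonempty closed interval $I_0\subseteq\R$,
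 \[
  \|(P_{I_0}\circ p)'\|_{H^s}\le C_0^s\,\|p'\|_{H^s}.
 \]
\end{lem}
\begin{proof}
 For a bounded open set $O\subseteq\R$ with components $I$, define
 \[
  \Pi_Oh:=\sum_I(h-h_I)1_I,
 \]
 where $h_I$ is the mean of $h$ on $I$. This is an orthogonal projection in $L^2(\R)$. We claim that it is bounded on $H^{1/4}(\R)$, uniformly in $O$.

 Put $[h]_I^2:=\int_I\int_I|h(t)-h(t')|^2|t-t'|^{-3/2}\,dt\,dt'$. Hardy's inequality \cite[Ch.~1, Thm.~11.2]{LM} states that multiplication by $\dist(\cdot,\partial I)^{-1/4}$ is bounded from $H^{1/4}(I)$ to $L^2(I)$. On an interval of unit length, we also have $\|h-h_I\|_{L^2(I)}\le[h]_I$. By scaling,
 \[
  \int_I|h-h_I|^2\dist(t,\partial I)^{-1/2}\,dt\le C[h]_I^2
 \]
 with an absolute constant. In $[\Pi_Oh]_\R^2$, we separate the pairs $t,t'$ in a common component from all other pairs and obtain
 \[
  [\Pi_Oh]_\R^2\le\sum_I[h]_I^2+4\sum_I\int_I|h(t)-h_I|^2\int_{\R\setminus I}|t-t'|^{-3/2}\,dt'\,dt\le C[h]_\R^2 .
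 \]
 This proves the claim. Interpolation with $L^2$ shows that $\Pi_O$ and $\mathrm{id}-\Pi_O$ have norm at most $C^{4s}$ on $H^s(\R)$.

 Now let $c\in\R$. If $p_\infty\le c$, then $O:=\{p>c\}$ is bounded and $p'$ has mean zero on each component. Thus $\max\{p,c\}'=\Pi_Op'$. If $p_\infty>c$, the same argument with $O:=\{p<c\}$ gives $\max\{p,c\}'=(\mathrm{id}-\Pi_O)p'$. The minimum is treated symmetrically, and $P_{I_0}$ is a composition of at most two such truncations.
\end{proof}

A strict contraction can absorb the factor $C_0^s$. The resulting argument is similar in spirit to Meyers' proof of higher integrability \cite{Meyers}.

\begin{thm}\label{Thm:Reg}
 Let $K$ be a box and $\Lambda\ge2$. Suppose that $G:X\times\R\to X$ and its derivative are $\Lambda$-Lipschitz, and that each $G(\cdot,\theta)$ is strongly monotone with modulus $1/\Lambda$. Then the solution $x(\theta)$ of $0\in G(x,\theta)+\Nor_K(x)$ satisfies
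 \[
  \|x'\|_{H^s((-1,1);X)}\le C,
 \]
 where $s\in(0,1/4]$ and $C$ depend only on $\Lambda$.
\end{thm}
\begin{proof}
 The mapping $x\mapsto x-\Lambda^{-3}G(x,\theta)$ is a contraction with constant $q:=(1-\Lambda^{-4})^{1/2}$. Fix $\gamma\in C_c^\infty(\R)$ with $\gamma(\theta)=\theta$ on $[-1,1]$. Starting from the constant function $x_0\equiv x(0)$, define
 \[
  p_j(\theta):=x_j(\theta)-\Lambda^{-3}G(x_j(\theta),\gamma(\theta)),\qquad x_{j+1}(\theta):=P_K(p_j(\theta)).
 \]
 These functions are constant outside the support of $\gamma$. They are uniformly Lipschitz, since $\operatorname{Lip}x_{j+1}\le q\operatorname{Lip}x_j+C$, and $x_j\to x\circ\gamma$ uniformly.

 By the chain rule, $p_j'=A_jx_j'+b_j$ with
 \[
  A_j:=\mathrm{id}-\Lambda^{-3}D_xG(x_j,\gamma),\qquad b_j:=-\Lambda^{-3}D_\theta G(x_j,\gamma)\gamma'.
 \]
 The $b_j$ are uniformly bounded in $H^1(\R;X)$. The $A_j$ are uniformly Lipschitz in $\theta$, and $\|A_j(\theta)\|\le q$. Multiplication by $A_j$ therefore has norm at most $q$ on $L^2(\R;X)$ and at most $C_1=C_1(\Lambda)$ on $H^1(\R;X)$. By interpolation, its norm on $H^s(\R;X)$ is at most $q^{1-s}C_1^s$.

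 The projection $P_K$ acts pointwise, and $H^s(\R;L^2(\nu))=L^2(\nu;H^s(\R))$ isometrically. Applying Lemma~\ref{Lem:Trunc} at $\nu$-almost every point and integrating, we obtain inductively
 \[
  \|x_{j+1}'\|_{H^s}\le C_0^s\|p_j'\|_{H^s}\le q^{1-s}(C_0C_1)^s\|x_j'\|_{H^s}+C.
 \]
 Choose $s>0$ with $q^{1-s}(C_0C_1)^s<1$. Then $\{x_j'\}$ is bounded in $H^s(\R;X)$, and the assertion follows by weak compactness.
\end{proof}

\section{Error Bounds for the Variational Problem}\label{Sec:EB}

\subsection{Reduction to Finite Dimensions}

We use a reduction of Lyapunov--Schmidt type, in which the datum is corrected by a finite-rank function of $x$. In this subsection, $\Phi:V\times Z\to V$ may be any mapping.

\begin{dfn}\label{Dfn:Red}
 The pair $(\Phi,T)$ is \emph{$(n,\Lambda)$-reducible} if there is a linear $R:X\to E_n$ with $\|R\|\le\Lambda$ such that
 \begin{equation}\label{Eq:Red}
  p\in\Phi(v,w+Rx)+T(v)
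 \end{equation}
 has a unique solution $v=J(w,p)$ for all $(w,p)\in Z\times V$, and $J$ is $\Lambda$-Lipschitz. We write $Rv:=Rx$.

 The reduction is of \emph{box type} if $K$ is a box in $H=X$ and $\Phi(v,w+Rx)=(G(x,w)+\lambda,-x)$, where $G$ and $G'$ are $\Lambda$-Lipschitz and each $G(\cdot,w)$ is strongly monotone with modulus $1/\Lambda$.
\end{dfn}

\begin{lem}\label{Lem:Red}
 Let $(\Phi,T)$ be $(n,\Lambda)$-reducible and $M_0>0$. There are $C,a>0$, depending only on $\mu,n,\Lambda,M_0$, such that for every $\kappa\ge C$ there is a Borel set $N$ with $\mu(N)\le C(\log\kappa)^{-1/(n+3)}$ and the following properties. Let $p\in\Phi(v,z)+T(v)$, let $\Theta:V\to V$ be $(1/\kappa)$-Lipschitz, and put $\eta:=\|p\|+\|\Theta(v)\|$.
 \begin{enumerate}
  \item If $z\notin N$, $\|z-Rv\|\le M_0$ and $\eta\le\kappa^{-1/2}$, then $\Theta(v')\in\Phi(v',z)+T(v')$ has a solution with $\|v'-v\|\le\kappa^{1/2}\eta$.
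  \item If $\|RJ(w,0)\|\le\Lambda$ for all $w$, then this inclusion always has a solution with $\|v'-v\|\le C(1+\eta)$.
  \item For a reduction of box type, one can achieve $\mu(N)\le C\kappa^{-a}$. In addition, for $z\notin N$, distinct solutions of $0\in\Phi(v,z)+T(v)$ with $\|z-Rv\|\le M_0$ are at least $1/\kappa$ apart.
 \end{enumerate}
\end{lem}
\begin{proof}
 For $u\in E_n^\perp$, define $\Psi_u(t):=t+RJ(u+t,0)$. These mappings are uniformly Lipschitz on $\R^n$. Choose $M$ so that $D$ contains all $t\in E_n$ with $\|t\|_Z\le M_0$. Apply Theorem~\ref{Thm:Sard} with $\kappa^{1/4}$ in place of $\kappa$, and let
 \[
  N:=\{u+y:u\in E_n^\perp,\ y\in N(\Psi_u)\}.
 \]
 The bound on $\mu(N)$ follows from Remark~\ref{Rem:Borel} and \eqref{Eq:Slice}.

 Write $z=u+y$ with $u\in E_n^\perp$ and $y\in E_n$, and put $t_0:=y-Rv$. Then $v=J(u+t_0,p)$. For $\kappa\ge2\Lambda$, the mapping $v'\mapsto J(u+t,\Theta(v'))$ is a contraction with constant $1/2$. Its fixed point $v(t)$ is Lipschitz in $t$ and satisfies
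 \begin{equation}\label{Eq:Red1}
  \|v(t)-v\|\le C(|t-t_0|+\eta).
 \end{equation}
 Let $\tilde\Psi(t):=t+Rv(t)$. If $\tilde\Psi(t)=y$, then $u+t+Rv(t)=z$, so $v':=v(t)$ solves the desired inclusion. The Lipschitz continuity of $J$ and \eqref{Eq:Red1} give
 \begin{equation}\label{Eq:Red2}
  |\Psi_u(t_0)-y|\le C\eta,\qquad
  |\tilde\Psi(t)-\Psi_u(t)|\le C\|\Theta(v(t))\|\le C\bigl(\eta+|t-t_0|/\kappa\bigr).
 \end{equation}

 (a) If $\eta=0$, take $v'=v$. Otherwise let $\delta:=\kappa^{1/3}\eta\le1$. On $\bar B(t_0,\delta)$, both bounds in \eqref{Eq:Red2} are at most $2C\kappa^{-1/3}\delta$, which is less than $\kappa^{-1/4}\delta$ for large $\kappa$. Since $t_0\in D$ and $y$ is a $\kappa^{1/4}$-regular value, $\tilde\Psi$ attains $y$ in this ball. By \eqref{Eq:Red1}, $\|v'-v\|\le2C\kappa^{1/3}\eta\le\kappa^{1/2}\eta$ for large $\kappa$.

 (b) Here $\Psi_u(t)-t$ is bounded. By \eqref{Eq:Red2}, for large $\kappa$ the mapping $t\mapsto t-\tilde\Psi(t)+y$ sends a ball about $t_0$ of radius $C(1+\eta)$ into itself. Apply Brouwer's theorem and \eqref{Eq:Red1}.

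 (c) The $x$-component of $J(w+\theta e_i,0)$ solves $0\in G(x,w+\theta e_i)+\Nor_K(x)$. By Theorem~\ref{Thm:Reg}, all $\Psi_u$ satisfy the hypothesis of Theorem~\ref{Thm:Sard}(b) with common constants. This gives the polynomial bound. Distinct solutions $v_1,v_2$ yield solutions $t_j:=y-Rv_j\in D$ of $\Psi_u(t)=y$, which are distinct because $v_j=J(u+t_j,0)$. Hence $\|v_1-v_2\|\ge c\kappa^{-1/4}\ge1/\kappa$ for large $\kappa$.
\end{proof}

\subsection{The Global Error Bound}

We can now prove the main result.

\begin{thm}\label{Thm:Global}
 There are $C,a>0$, depending only on $\mu,n,L$, such that the following holds for every problem in $\Cls(n,L)$ and every $\kappa\ge2$.
 \begin{enumerate}
  \item There is a Borel set $N$ with $\mu(N)\le C(\log\kappa)^{-1/(n+3)}$ such that every $z\notin N$ with $\|z\|\le L$ is $\kappa$-stable on $V$. In particular,
  \[
   \dist(v,S(z))\le\kappa\,\sigma(v,z)\qquad\text{for all }v\in X\times X.
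  \]
  \item If $K$ is a box and $F_0$ has an $L$-Lipschitz derivative, then (a) holds with $\mu(N)\le C\kappa^{-a}$. For the same data $z$, distinct KKT points are at least $1/\kappa$ apart.
 \end{enumerate}
\end{thm}
\begin{proof}
 By enlarging $C$, we may assume that $\kappa$ is large. Define
 \begin{equation}\label{Eq:R}
  Rx:=-L\sum_{i=1}^n(Be_i,x)e_i .
 \end{equation}
 By \eqref{Eq:Garding}, $G(x,w):=F_0(x)-BRx-Bw$ is strongly monotone in $x$. With $p=(\alpha,\beta)$ and $y:=x+\beta$, the inclusion \eqref{Eq:Red} becomes
 \[
  \alpha\in G(y-\beta,w)+\Nor_K(y),\qquad\lambda=\alpha-G(x,w).
 \]
 This strongly monotone VI has a unique solution, which is Lipschitz in $(w,\alpha,\beta)$. For $p=0$ we have $x\in K$, so $RJ(\cdot,0)$ is bounded. Thus the problem is $(n,\Lambda)$-reducible and satisfies the hypothesis of Lemma~\ref{Lem:Red}(b), with $\Lambda=\Lambda(\mu,n,L)$. In case (b), the reduction is of box type. Let $N$ be given by the lemma with $M_0:=L+\Lambda+\Lambda^2$.

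 Take $z\notin N$ with $\|z\|\le L$, a point $v\in V$ and $\rho\in[\kappa,\infty]$. We apply the lemma to $\hat v,p$ from \eqref{Eq:Conv2} and $\Theta=\Theta_{\lambda,\rho}$. Then $\eta\le3\sigma(v,z)$. If $\eta\le\kappa^{-1/2}$, then $\|z-R\hat v\|\le M_0$ and we use Lemma~\ref{Lem:Red}(a). Otherwise we use Lemma~\ref{Lem:Red}(b) and $1+\eta\le2\kappa^{1/2}\eta$. In both cases \eqref{Eq:Step} has a solution with
 \[
  \|v'-v\|\le(1+C\kappa^{1/2})\sigma(v,z)\le\kappa\sigma(v,z).
 \]
 The remaining assertions follow from Lemma~\ref{Lem:Red}(c).
\end{proof}

In case (b), every KKT point $\bar v$ satisfies $\|v-\bar v\|\le\kappa\sigma(v,z)$ whenever $\|v-\bar v\|\le1/(2\kappa)$. Thus both the constant and the neighborhood in the usual local error bound are independent of the dimension.

\subsection{Nonlinear Constraints}

Now let $F$ be continuously differentiable on $X\times Z$ and $g$ twice continuously differentiable. We call $(x,\lambda,z)$ \emph{admissible} if $g'(x)$ is surjective and the operators $A:=D_x\Lag(x,\lambda,z)$ and $B:=-D_zF(x,z)$ satisfy the hypotheses of Lemma~\ref{Lem:Finsler}. This notion does not involve $K$, and $A$ may be singular or indefinite on the critical cone.

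\begin{thm}\label{Thm:Local}
 Let $\mathcal C$ be a compact set of admissible points and $\mathcal O\supseteq\mathcal C$ an open set. There are $\delta,C,a>0$ with the following property. Let $(\tilde F,\tilde g,\tilde K)$ be any problem such that $\tilde\Phi-\Phi$ is $\delta$-Lipschitz on $\mathcal O$, with an arbitrary nonempty closed convex set $\tilde K$, and let $\kappa\ge2$.
 \begin{enumerate}
  \item Outside a Borel set of $\mu$-measure at most $C(\log\kappa)^{-a}$, every $z$ is $\kappa$-stable for this problem on
  \[
   \{v:\dist((v,z),\mathcal C)\le\delta,\ \tilde\sigma(v,z)\le1/\kappa\}.
  \]
  \item If $\tilde g=g=\mathrm{id}$, $\tilde K$ is a box, and $\tilde F$ has an $L_1$-Lipschitz derivative on $\mathcal O$, then the measure is at most $C\kappa^{-a}$, where $C,a$ also depend on $L_1$.
 \end{enumerate}
\end{thm}
\begin{proof}
 Fix $(x_0,\lambda_0,z_0)\in\mathcal C$. Let $\Phi_0$ be the derivative of $\Phi$ at this point, and put $\Gamma:=g'(x_0)$. Take $n,L$ from Lemma~\ref{Lem:Finsler} and $R$ from \eqref{Eq:R}. Then $A_0:=A-BR$ is coercive. For $\Phi_0$ and $\tilde K$, the inclusion \eqref{Eq:Red} is equivalent to $x=A_0^{-1}(\alpha+Bw-\Gamma^*\lambda)$ and
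 \[
  \beta+\Gamma A_0^{-1}(\alpha+Bw)\in\Gamma A_0^{-1}\Gamma^*\lambda+\Nor_{\tilde K}^{-1}(\lambda).
 \]
 The operator $\Gamma A_0^{-1}\Gamma^*$ is coercive because $\Gamma$ is surjective, and $\Nor_{\tilde K}^{-1}$ is maximal monotone. Hence there is a unique solution $J_0(w,p)$, whose Lipschitz constant does not depend on $\tilde K$.

 We next use the contraction argument of Robinson \cite{Rob80}. If $\hat\Phi-\Phi_0$ is $\vartheta$-Lipschitz on $V\times Z$, then \eqref{Eq:Red} for $\hat\Phi$ reads
 \[
  v=J_0\bigl(w,\,p-(\hat\Phi-\Phi_0)(v,w+Rx)\bigr).
 \]
 For a sufficiently small $\vartheta>0$, all such $\hat\Phi$ are therefore reducible with a common constant, for every $\tilde K$.

 Let $W_r$ be the product of the closed balls of radius $r$ about $x_0,\lambda_0,z_0$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $[0,9]$ and $\chi=0$ on $[16,\infty)$. Define $\Xi$ on $X\times H\times Z$ by applying
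 \[
  y\mapsto y_0+\chi(\|y-y_0\|^2/r^2)(y-y_0)
 \]
 in each factor. Then $\Xi$ is the identity on $W_{3r}$ and takes values in $W_{4r}$. It is Lipschitz with an absolute constant $c_0$, and its derivative is Lipschitz. Choose $r$ so small that $W_{4r}\subseteq\mathcal O$ and $\Phi-\Phi_0$ is $\vartheta/(2c_0)$-Lipschitz on $W_{4r}$. If $\delta\le\vartheta/(2c_0)$, then
 \[
  \hat\Phi:=\Phi_0+(\tilde\Phi-\Phi_0)\circ\Xi
 \]
 is reducible and equals $\tilde\Phi$ on $W_{3r}$. In case (b), $\tilde\Phi-\Phi_0$ does not depend on $\lambda$ and has second component zero. The reduction is then of box type, provided that $\vartheta(1+\|R\|)\le1/(2L)$.

 Cover $\mathcal C$ by the interiors of finitely many sets $W_r$, and let $\delta$ be smaller than all corresponding numbers $r$ and $\vartheta/(2c_0)$. For each of these sets, apply Lemma~\ref{Lem:Red} to $\hat\Phi$, with $M_0$ a bound for $\|z-Rv\|$ on $W_{3r}$. Let $N$ be the union of the exceptional sets.

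 If $z\notin N$ and $v$ is as in (a), then $(v,z)$ lies in some $W_{2r}$, where $\tilde g'$ is uniformly bounded. Apply Lemma~\ref{Lem:Red}(a) to $\hat v,p$ from \eqref{Eq:Conv2} and $\Theta_{\lambda,\rho}$. For large $\kappa$, this gives $v'$ with
 \[
  \|v'-v\|\le C\kappa^{1/2}\tilde\sigma(v,z)\le\min\{r,\kappa\tilde\sigma(v,z)\}.
 \]
 Both $(\hat v,z)$ and $(v',z)$ lie in $W_{3r}$, so $v'$ solves \eqref{Eq:Step} for $\tilde\Phi$. Small values of $\kappa$ are covered by enlarging $C$.
\end{proof}

\subsection{Two Counterexamples}

In both examples, $\mu$ is the standard Gaussian measure on $\R^2$. The first shows that, for merely Lipschitz operators, only the exponent of the logarithm in Theorem~\ref{Thm:Global}(a) can be improved, even if $K$ is a box. It adapts the tree-valued mappings behind Kaufman's example \cite{Kaufman}; see \cite[Sect.~2]{AS}.

\begin{exm}\label{Exm:Log}
 Let $m\ge2$, and call $[0,1]^2$ the core of generation zero. For $j=1,\dots,m$, divide each core of generation $j-1$ into four congruent squares $Q$. The core of $Q$ is the concentric square scaled by $1-1/m$. The side of $Q$ is at least $2^{-j}/3$. Hence there is a $6m2^j$-Lipschitz function $\chi_Q$ with values in $[0,1]$ that equals one on the core and vanishes outside $Q$. Assign the four vectors $c_Q=2^{-j}(\pm1,\pm1)/m$ to each group of four squares, and set $F_0:=\sum_Qc_Q\chi_Q$.

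 At almost every point, at most one $\chi_Q$ has a nonzero gradient. Thus $F_0$ is $9$-Lipschitz, and with $B=\mathrm{id}$ and $K=[-1,2]^2$ we obtain a problem in $\Cls(2,10)$. The range of $F_0$ is a finite union of segments. For almost every $z$, all solutions therefore lie on $\partial K$, at distance at least one from $[0,1]^2$.

 On the last cores, $F_0$ takes all the values $m^{-1}\sum_{j\le m}2^{-j}(\pm1,\pm1)$. Each $z\in[-1/m,1/m]^2$ thus admits an $x\in[0,1]^2$ with $\sigma((x,0),z)=|F_0(x)-z|\le2^{-m}$. Consequently, with probability at least $c/m^2$, the global bound \eqref{Eq:EB} fails for all $\kappa<2^m$. No uniform estimate can decay faster than $(\log\kappa)^{-2}$.
\end{exm}

The second example shows that no polynomial estimate holds uniformly over convex sets, even for a fixed quadratic objective in $\R^3$.

\begin{exm}
 Fix $m\ge2$ and let $k$ be a large even integer. Implied constants depend only on $m$. Put $\eps:=k^{-2m}$ and $l_j:=k^{-j(j+1)/2}$ for $j\ge-1$, so that
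 \[
  l_{j-2}/l_j=k^{2j-1},\qquad l_{j-2}l_j=l_{j-1}^2/k.
 \]
 We construct a smooth function $\varphi$ with support in $[0,1]^2$ in $m$ steps. Before step $j$, we have disjoint axis-parallel rectangles $Q$ with sides comparable to $l_{j-2}$ and $l_{j-1}$, on each of which $\nabla\varphi$ is a constant $y_Q$. Moreover, the equally oriented rectangles $Y_Q$ with centers $y_Q$ and sides $\eps l_{j-2}$, $\eps l_{j-1}$ tile $Y:=[-\eps/2,\eps/2]^2$. Initially, $\varphi=0$ and $Q=[0,1]^2$.

 Suppose that the first side is parallel to the $x_1$-axis; otherwise exchange the coordinates. Divide this side of both $Q$ and $Y_Q$ into $k^{2j-1}$ equal parts, which cuts the rectangles into strips. The centers of the strips of $Y_Q$ come in pairs $y_Q\pm(c,0)$. Assign each pair to two adjacent strips of $Q$. Fix a smooth bump function with values in $[0,1]$ that is supported in $(0,1)$ and equals one on the middle half. On each strip, let $h'(x_1)$ be the assigned number $\pm c$ times the rescaled bump, and let $h$ be the compactly supported primitive. Add $h(x_1)\chi(x_2)$ to $\varphi$, where $\chi$ is the bump rescaled to the second side of $Q$. The sets where both bumps equal one are the rectangles for the next step.

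 We have $|h'|\le\eps l_{j-2}/2$ and $|h''|=O(\eps k^{2j-1})$. The pairing gives $|h|=O(\eps l_{j-2}l_j)$, and hence $|h\chi'|=O(\eps l_{j-1}/k)$. The added term thus has $C^2$-norm $O(1/k)$, and the gradients it produces on $Q$ lie in a set of area $O(|Y_Q|/k)$. After $m$ steps,
 \[
  \|\varphi\|_{C^2}=O(1/k),\qquad|\nabla\varphi(\R^2)|=O(\eps^2/k),
 \]
 while every point of $Y$ is within $\eps l_{m-1}=k^{-m(m+3)/2}$ of $\nabla\varphi([0,1]^2)$.

 Write $x=(\tilde x,x_3)\in\R^3$ and define
 \[
  F_0(x):=(-\tilde x,x_3),\quad Bz:=(z,0),\quad
  K:=\bigl\{x:\sqrt{1+|\tilde x|^2+2\varphi(\tilde x)}\le x_3\le3\bigr\}.
 \]
 For large $k$, the set $K$ is convex and the problem belongs to $\Cls(2,5)$. At a boundary point with $x_3<3$, the normal cone is generated by $\lambda=(\tilde x+\nabla\varphi(\tilde x),-x_3)$, and $\sigma((x,\lambda),z)=|\nabla\varphi(\tilde x)-z|$. If $z\notin\nabla\varphi(\R^2)$, all solutions therefore have $x_3=3$, whereas $x_3<2$ on the lower boundary above $[0,1]^2$.

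 It follows that \eqref{Eq:EB} fails for all $\kappa<k^{m(m+3)/2}$ with probability at least $ck^{-4m}$. A uniform estimate $C\kappa^{-a}$ would force $a\le8/(m+3)$ for every $m$.
\end{exm}

\section{The Augmented Lagrangian Method}\label{Sec:ALM}

We consider the method of \cite[Alg.~4.1]{KS} with an inactive multiplier safeguard. Nonmonotone subproblems may have several solutions, so a selection rule is needed. We use the localization condition of Fern\'andez and Solodov \cite{FS}. The datum $z$ is fixed, and $\sigma_k:=\sigma(v^k,z)$.

\begin{alg}[Localized augmented Lagrangian method]\label{Alg:ALM}\leavevmode
\begin{itemize}[font=\normalfont]
 \item[(S.0)] Choose $v^0\in V$, $\rho_0,\kappa>0$, $\gamma>1$ and $0\le\theta<\tau<1$. Set $k:=0$.
 \item[(S.1)] If $\sigma_k=0$, stop.
 \item[(S.2)] Find $x^{k+1}$ such that, with $\lambda^{k+1}$ given by \eqref{Eq:Update} for $\lambda=\lambda^k$ and $\rho=\rho_k$,
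 \[
  \|\Lag(v^{k+1},z)\|\le\theta\sigma_k,\qquad\|v^{k+1}-v^k\|\le\kappa\sigma_k.
 \]
 \item[(S.3)] Put $r_{k+1}:=\|\Lag(v^{k+1},z)\|+\|\lambda^{k+1}-\lambda^k\|/\rho_k$. Keep $\rho_{k+1}:=\rho_k$ if $k=0$ or $r_{k+1}\le\tau r_k$, and take $\rho_{k+1}:=\gamma\rho_k$ otherwise.
 \item[(S.4)] Increase $k$ by one and return to \textnormal{(S.1)}.
\end{itemize}
\end{alg}

Once stability is available, convergence follows by the arguments of \cite{Fischer,FS} and \cite[Thm.~6.4]{KS}.

\begin{thm}\label{Thm:ALM}
 Let $\rho_0\ge\kappa/(\tau-\theta)$, and let $z$ be $\kappa$-stable on
 \[
  U:=\{v:\|v-v^0\|\le\kappa\sigma_0/(1-\tau),\ \sigma(v,z)\le\sigma_0\}.
 \]
 Then Algorithm~\ref{Alg:ALM} is well-defined and never increases the penalty parameter. Every run terminates at, or converges strongly to, some $\bar v\in S(z)$, and
 \[
  \sigma_{k+1}\le(\theta+\kappa/\rho_0)\sigma_k,\qquad\|v^k-\bar v\|\le\frac{\kappa}{1-\tau}\,\sigma_k .
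 \]
\end{thm}
\begin{proof}
 Suppose that $v^k\in U$ and $\rho_k=\rho_0$. Since $\rho_0\ge\kappa$, stability provides an exact step that satisfies (S.2). For any step satisfying (S.2), \eqref{Eq:Conv1} gives
 \[
  \sigma_{k+1}\le r_{k+1}\le(\theta+\kappa/\rho_0)\sigma_k\le\tau\sigma_k .
 \]
 For $k\ge1$ we also have $\sigma_k\le r_k$, so $\rho_{k+1}=\rho_k$. By induction, $\|v^{k+1}-v^0\|\le\kappa\sigma_0\sum_{j\le k}\tau^j$, and thus $v^{k+1}\in U$. Summing the step lengths gives convergence and the second estimate. The limit is a KKT point by continuity of $\sigma$.
\end{proof}

For the data in Theorem~\ref{Thm:Global}, this result applies to \emph{every} starting point. In the setting of Theorem~\ref{Thm:Local}, it applies whenever $\dist((v^0,z),\mathcal C)\le\delta/2$ and $\kappa\sigma_0\le\min\{1,(1-\tau)\delta/2\}$.

\begin{rem}
 In the class $\Cls(n,L)$, step (S.2) can be carried out with a dimension-independent number of evaluations of $F$ and $P_K$. Suppose that $\theta>0$ and that $z$ is $(\kappa/2)$-stable on $V$, and let $x^+$ belong to the resulting exact step. Every point within $c\sigma_k$ of $x^+$ then satisfies (S.2). Let $\Lag_\rho(x)$ denote $\Lag(x,\lambda',z)$ with $\lambda'$ from \eqref{Eq:Update}. With $R$ from \eqref{Eq:R}, the point $x^+$ solves
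 \[
  \Lag_\rho(x)-BR(x-x^k)=Bt
 \]
 for some $t\in\R^n$ with $|t|\le C\sigma_k$. The left-hand side is strongly monotone and Lipschitz. It is therefore enough to try all $t$ in a grid of width $c'\sigma_k$, and to perform a bounded number of contraction steps from $x^k$ for each. The total number of evaluations needed for a residual $\eps$ is $O(1+\log(\sigma_0/\eps))$. The constant grows exponentially with $n$, but it does not depend on $X$ or $K$.
\end{rem}

\section{Applications}\label{Sec:Appl}

\subsection{A Nonmonotone Nash Equilibrium Problem}

Let $\Omega\subseteq\R^d$ be a bounded polyhedral domain and $\mathcal S:L^2(\Omega)\to L^2(\Omega)$ the solution operator of the Poisson equation with zero boundary values. Player $i\in\{1,\dots,m\}$ minimizes
\[
 \frac12\Bigl\|\mathcal S\sum_ju_j-z_i\Bigr\|_{L^2(\Omega_i)}^2+\frac{\alpha_i}2\|u_i\|_{L^2(\Omega)}^2
 \quad\text{subject to}\quad a_i\le u_i\le b_i,
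\]
where $\alpha_i>0$, $a_i\le b_i$ are real numbers, and $\Omega_i\subseteq\Omega$ is open and nonempty. With $X=L^2(\Omega)^m$ and $Z=\prod_iL^2(\Omega_i)$, equipped with their Hilbert norms, the equilibria solve the VI given by
\[
 Bz=(\mathcal S1_{\Omega_i}z_i)_i,\qquad
 F_0(u)=(\alpha_iu_i)_i+B\Bigl(\bigl(\mathcal S\textstyle\sum_ju_j\bigr)\big|_{\Omega_i}\Bigr)_i .
\]

If all $\Omega_i=\Omega$, this is the strongly monotone game of \cite[Sect.~7.2]{KS}. In general it is not monotone. For instance, let $m=2$, $\Omega_1\cap\Omega_2=\emptyset$ and $0\ne\varphi\in C_c^\infty(\Omega_1)$. Choosing $\mathcal Su_1=-\varphi$ and $\mathcal Su_2=2\varphi$ gives $(F_0(u),u)=\sum_i\alpha_i\|u_i\|^2-\|\varphi\|^2$, which is negative for small $\alpha_i$.

We discretize with piecewise constant controls and conforming finite element operators $\mathcal S_h$ such that $\|\mathcal S_h-\mathcal S\|\to0$.

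\begin{cor}
 For every $M>0$ there are $h_0,C,a>0$ such that the following holds for the continuous game, for each discretization with $h\le h_0$, and for all $\kappa\ge2$. Apart from a set of probability at most $C\kappa^{-a}$, all targets with $\|z\|\le M$ are $\kappa$-stable on $V$. For these targets, Algorithm~\ref{Alg:ALM} with $\rho_0\ge\kappa/(\tau-\theta)$ converges from every starting point, with $\sigma_k\le\tau^k\sigma_0$.
\end{cor}
\begin{proof}
 The linear operator $F_0$ is coercive up to a compact term, and $(F_0d,d)=\sum_i\alpha_i\|d_i\|^2$ for $d\in(BZ)^\perp$. Lemma~\ref{Lem:Finsler} gives \eqref{Eq:Garding}. After enlarging $L$, this inequality survives the replacement of $\mathcal S$ by $\mathcal S_h$ for small $h$, and also the restriction to a subspace. All problems thus belong to one class $\Cls(n,L)$ with $L\ge M$, and their feasible sets are boxes. Apply Theorems~\ref{Thm:Global}(b) and~\ref{Thm:ALM}.
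\end{proof}

If feasible closed convex constraints are added, for example shared state constraints, the same conclusion holds for the variational equilibria with the logarithmic bound of Theorem~\ref{Thm:Global}(a). No Slater point is needed, since the constraints are included in $K$.

\subsection{Estimation of a Diffusion Coefficient}

Let $\Omega$ be a bounded domain and $Y$ a separable Hilbert space that is compactly embedded in $L^\infty(\Omega)$. Let $Y_{ad}\subseteq\{q\in Y:q\ge\alpha\}$ be nonempty, closed and convex, and let $\alpha,\beta>0$ and $f\in H^{-1}(\Omega)$. Consider
\[
 \min\ \frac12\|u-z\|_{H_0^1}^2+\frac\beta2\|q\|_Y^2
 \quad\text{s.t.}\quad-\operatorname{div}(q\nabla u)=f,\quad q\in Y_{ad}.
\]
For an interval $\Omega$ and $Y=H^1(\Omega)$, this includes the problem of \cite[Sect.~7.3]{KS}, where SOSC is assumed.

Take $X=H=Y\times H_0^1(\Omega)$, $Z=H_0^1(\Omega)$ and $K=Y_{ad}\times\{0\}$. Let $g(q,u)$ consist of $q$ and the Riesz representative of the PDE residual. At feasible points, $g'$ is surjective by the Lax--Milgram theorem. If $p$ is the multiplier of the PDE and $d=(h,w)$, then
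\[
 (Ad,d)=\beta\|h\|_Y^2+\|w\|_{H_0^1}^2+2\int_\Omega h\,\nabla w\cdot\nabla p .
\]
The last term comes from a compact operator, by the embedding of $Y$. Moreover, $d\in(BZ)^\perp$ means $w=0$, and then $(Ad,d)=\beta\|h\|_Y^2$. Hence \emph{every} KKT triple is admissible.

The KKT triples with $\|q\|_Y\le M$ and $z$ in a compact set form a compact set $\mathcal C$. Indeed, along a subsequence, $z$ converges and $q$ converges in $L^\infty$. Then $u$ and $p$ converge in $H_0^1$, and so does the Riesz representative $\psi\in Y$ of $h\mapsto\int h\nabla u\cdot\nabla p$. Finally, $q=P_{Y_{ad}}(-\psi/\beta)$ and its multiplier $-\beta q-\psi$ converge in $Y$.

Theorems~\ref{Thm:Local}(a) and~\ref{Thm:ALM} therefore give an error bound and linear convergence near $\mathcal C$ for all observations outside a set of arbitrarily small probability. The constants remain the same if $Y_{ad}$ is replaced by any closed convex discretization.

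\section{Final Remarks}\label{Sec:Final}

We have shown that random data can take the place of second-order sufficiency in error bounds for nonmonotone variational problems, with constants that are independent of the dimension. The exceptional set depends on the individual problem. Mesh independence is therefore meant in probability: the same constant works with the same confidence on each mesh.

Our exponents are not claimed to be optimal. For $n=2$, the best exponent of the logarithm lies between $1/5$ and $2$, by Theorem~\ref{Thm:Global} and Example~\ref{Exm:Log}. It would also be interesting to know which sets besides boxes admit polynomial estimates. The proof uses the box structure only through the $L^2(\nu)$-valued form of Lemma~\ref{Lem:Trunc}. A dimension-free analogue for the projection onto the semidefinite cone would thus extend the polynomial estimate to semidefinite constraints.

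\end{document}
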